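# Best Response in Monotonic Generalized Nash Games with Lipschitz QoS Converges Geometrically for Almost Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed power allocation under non-convex quality-of-service (QoS) constraints can be modeled as a monotonic generalized Nash game. For $N$ links with Lipschitz QoS, Wang and Leshem showed that best response started from the minimum powers terminates in $O(N/\varepsilon)$ rounds. We improve the dependence on the accuracy $\varepsilon$ exponentially for almost every QoS target. The algorithm is unchanged, and each QoS need only be Lipschitz in the link's own power. When a common margin is added to the targets, $O((N/\beta)\log(\beta/\varepsilon))$ rounds suffice for all margins outside a set of measure $\beta\ge2\varepsilon$. For almost every feasible target, the iterates converge geometrically to the minimum-power equilibrium. For small $\beta$ the round bound is optimal up to a constant, even among centralized randomized protocols, and the order $N/\varepsilon$ cannot be improved for all targets at once. For $s$-times continuously differentiable QoS, a second protocol, which uses exact measurements and short broadcasts, handles every target in $O(N^{(s+1)/2}\varepsilon^{-1/s}+N^{s-1})$ rounds. The exponent $1/s$ is optimal.

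## I. Introduction

Links in an ad-hoc backhaul share spectrum without a central controller. Each link seeks the lowest power that meets its QoS target, and every increase of power harms its neighbors. Each adjustment costs a round of pilot transmissions, so the number of rounds determines the overhead of the protocol.

Wang and Leshem [1] studied this problem using monotonicity in place of convexity. They showed that a feasible game has a Generalized Nash Equilibrium (GNE), and they analyzed best response started from the minimum powers. For $L$-Lipschitz functions and power ranges of length at most $\Delta$, the proof of their convergence theorem [1, Theorem 2] gives termination within $NL\Delta/\varepsilon$ rounds. This is exponential in the number of digits of accuracy. It also gives no bound on the distance from the output to the optimal allocation.

We show that almost every target of every such game admits a much faster rate. We also show that smoothness allows a faster protocol for all targets.

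### A. Related Works and Contribution

Known geometric rates in power control rely on the structure of the best-response map. They cover affine maps [2], contractive interference functions [3] and positive concave maps [4]. Even for the standard interference functions of Yates [5], convergence can be sublinear (see [4]). The best-response map of a monotonic game is only order preserving, and it may have many fixed points.

The minimum-power GNE is a least fixed point in the sense of Tarski [6]. Etessami et al. [7] showed that least fixed points are hard to find in the worst case, and noted that iteration admits no general bound for approaching them. Chen et al. [8] find *some* fixed point on the grid $[n]^k$ with $O(5^k(\log n)^{\lceil\log_2k\rceil})$ queries. An arbitrary fixed point need not minimize power or settle feasibility.

Our first result is a smoothed analysis [9]. Polynomial smoothed bounds are known for deterministic discounted and mean-payoff games [10], [11], whose operators are piecewise affine and nonexpansive. For general Lipschitz maps, the smoothed query complexity is exponential in the dimension [12]. We know of no earlier bound of this kind for least fixed points of general order-preserving maps.

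Let $\Lambda\le NL\Delta$ be the quantity defined in (2). Our contributions are as follows.

1. For all common margins outside a set of measure $\beta\ge\varepsilon$, the algorithm of [1] stops within $1+\frac\Lambda\beta(1+\ln\frac\beta\varepsilon)$ rounds. For feasible margins outside a set of measure $2\beta$, its distance to the optimum after $t$ rounds is at most $\Lambda e^{-\beta t/\Lambda}$ (Theorem 1).
2. For independent random targets with densities at most $1/\beta$, the asymptotic time constant has mean at most $\Lambda/\beta$ (Theorem 2).
3. For $C^s$ QoS functions, exact measurements and broadcasts reduce $\varepsilon^{-1}$ to $\varepsilon^{-1/s}$ for every target (Theorem 3).
4. Lower bounds against all protocols match the round bound of item 1 for small $\beta\ge2\varepsilon$, the exponent of item 3, and the worst-case order of [1] (Theorems 4 and 5).

Several tools are borrowed. Deriving estimates for almost every value of a monotone parameter is in the spirit of Struwe's monotonicity trick [13], and we use Riesz's rising sun argument [14]. Counting steps by an integral is familiar from Lipschitz optimization [15]. Theorem 2 uses an averaging step modeled on Wegner's estimate [16], together with the path product inequality known for inverse $M$-matrices [17]. Refreshing higher derivatives less often than lower ones appears in [18]–[20]. Hiding a small perturbation is a classical lower-bound method [21].

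Section II states the model. Section III analyzes best response, and Section IV treats smooth games. Section V proves the lower bounds, and Section VI concludes.

## II. Network Model and Problem Formulation

### A. Network Model

There are $N\ge2$ links. Link $n$ chooses a power $P_n\in[\underline P_n,\overline P_n]$, pays a cost $c_n(P_n,P_{-n})$ and obtains a real-valued QoS $q_n(P_n,P_{-n})$. A typical QoS is a function of the signal-to-interference-plus-noise ratio (SINR)

$$
\frac{P_n|\mathbf r_n^{\mathrm H}\mathbf H_{n,n}\mathbf w_n|^2}{\sum_{i\ne n}P_i|\mathbf r_n^{\mathrm H}\mathbf H_{i,n}\mathbf w_i|^2+\nu_n}.\tag{1}
$$

Here $\mathbf H_{i,n}$ are the channels, $\mathbf w_n$ and $\mathbf r_n$ are unit transmit and receive filters, and $\nu_n$ is the noise power. We use only the following properties.

**Definition 1.** A game is *monotonic* if, for every $n$:

- (a) $c_n$ is nondecreasing in $P_n$;
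- (b) $q_n$ is nondecreasing in $P_n$ and nonincreasing in each $P_i$, $i\ne n$;
- (c) $q_n(\cdot,P_{-n})$ is $L_n$-Lipschitz for every $P_{-n}$, where $L_n>0$.

The hypotheses of the round bound in [1] imply these with $L_n=L$. We do not assume continuity in $P_{-n}$.

We work in the coordinates

$$
x_n=L_n(P_n-\underline P_n)\in[0,D_n],\qquad D_n=L_n(\overline P_n-\underline P_n),\qquad \Lambda=\sum_nD_n>0.\tag{2}
$$

Thus $q_n$ is 1-Lipschitz in $x_n$. Vectors are compared coordinatewise, and $\|\cdot\|$ is the $\ell_1$ norm.

### B. Problem Formulation

For a target vector $a\in\mathbb R^N$, the feasible set is

$$
F(a)=\{x: q_n(x)\ge a_n\text{ for all }n\}.
$$

A feasible profile is an *$\varepsilon$-GNE* if no link can cut its cost by more than $\varepsilon$ through a change of its own power that respects its own constraint. A GNE is a 0-GNE.

Given any nominal targets, we subtract them from the $q_n$. Adding a *common margin* $\theta\in\mathbb R$ to them then corresponds to $a=\theta\mathbf 1$, and we write $F(\theta)$ for $F(\theta\mathbf 1)$.

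**Definition 2.** An *$\varepsilon$-solution* for the margin $\theta$ is either a correct report that $F(\theta)=\emptyset$, or a profile $x\in F(\theta-\varepsilon)$ such that $x\le y$ for all $y\in F(\theta)$.

In one *round*, a profile $x$ is transmitted and each link $n$ learns the function $q_n(\cdot,x_{-n})$, from which it can compute its best response.

## III. A Decentralized Approach for Almost Every Target

### A. The Minimum-Power Equilibrium

The two lemmas below are standard in substance [1], [5], [6]. We prove them under our weaker assumptions.

**Lemma 1 (Existence).** *If $F(a)\ne\emptyset$, it has a least element $x^*(a)$, which is a GNE. The map $x^*$ is nondecreasing in $a$.*

*Proof.* Let $x^*$ be the coordinatewise infimum of $F(a)$. For $y\in F(a)$ we have $q_n(y_n,x^*_{-n})\ge q_n(y)\ge a_n$. Letting $y_n\to x_n^*$ gives $x^*\in F(a)$.

If a link lowers its power and still meets its target, the profile stays in $F(a)$. No such move exists from $x^*$, and raising power does not reduce cost. Hence $x^*$ is a GNE. Finally, $F(a)$ shrinks as $a$ grows. ∎

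In particular, $x^*(a)$ is socially optimal whenever the social cost is nondecreasing in all powers.

**Algorithm 1 (best response [1]).** Start from $x(0)=0$ and set

$$
x_n(t+1)=\min\{z\in[0,D_n]:q_n(z,x_{-n}(t))\ge a_n\}.\tag{3}
$$

If one of these sets is empty, report infeasibility. When run with a *tolerance* $\varepsilon$, return $x(t)$ as soon as no link moves by more than $\varepsilon$.

The protocol of [1] is the case of margin $\varepsilon$ and tolerance $\varepsilon$. Define the QoS deficits $d_n(t)=\max\{a_n-q_n(x(t)),0\}$.

**Lemma 2.** *If $y\in F(a)$, then infeasibility is never reported and $x(t)\le y$ for all $t$. For every $a$, as long as the iterates are defined,*

$$
x(t)\in F(a-d(t)),\qquad x(t+1)-x(t)\ge d(t)\ge0.\tag{4}
$$

*Proof.* If $x(t)\le y$, then $y_n$ belongs to the set in (3), so $x(t+1)\le y$. The set in (3) shrinks as $x_{-n}(t)$ grows, so the iterates are nondecreasing by induction. The first part of (4) follows from the definition of $d(t)$. For the second part,

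$$
a_n\le q_n(x_n(t+1),x_{-n}(t))\le q_n(x(t))+x_n(t+1)-x_n(t).\qquad∎
$$

### B. Analysis of the Distributed Search

Run (3) with margin $\theta$ and no tolerance. Let $T_\varepsilon(\theta)$ be the number of indices $t$ with $\|x(t+1)-x(t)\|>\varepsilon$. It is measurable, because the iterates are monotone in $\theta$. By Lemma 2, Algorithm 1 with tolerance $\varepsilon$ returns an $\varepsilon$-solution within $T_\varepsilon(\theta)+1$ rounds.

The idea of the analysis is that each iterate is feasible for a slightly smaller margin. Slow progress far from $x^*(\theta)$ therefore forces the optimal power to rise steeply just below $\theta$. The optimal power is monotone and bounded, so this can happen for few margins.

**Theorem 1 (Convergence).** *Consider any monotonic game and any $\beta>0$.*

*(a) Let $0<\varepsilon\le\beta$. If $\theta$ is random with density at most $1/\beta$, then*

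$$
\mathbb E\,T_\varepsilon(\theta)\le\frac\Lambda\beta\Big(1+\ln\frac\beta\varepsilon\Big).\tag{5}
$$

*Moreover, $T_\varepsilon(\theta)$ is at most the right side of (5) for all $\theta\in\mathbb R$ outside a set of measure at most $\beta$.*

*(b) The following holds for all $\theta\in\mathbb R$ outside a set of measure at most $2\beta$. If $F(\theta)=\emptyset$, iteration (3) reports this within $\Lambda/\beta+1$ rounds. Otherwise*

$$
\|x^*(\theta)-x(t)\|\le\Lambda e^{-\beta t/\Lambda}\quad\text{for all }t\ge0.\tag{6}
$$

*Proof.* Put $S(\theta)=\|x^*(\theta)\|$ if $F(\theta)\ne\emptyset$, and $S(\theta)=\Lambda$ otherwise. For $\sigma\in[0,\Lambda]$, let

$$
\Theta(\sigma)=\sup\{\min_nq_n(x):\|x\|\le\sigma\}.
$$

This is finite, since each $q_n$ lies between its values at two corners of the box. Both $S$ and $\Theta$ are nondecreasing, and $\sigma<S(\theta)$ implies $\Theta(\sigma)\le\theta$.

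Write $\sigma_t=\|x(t)\|$. Lemma 2 gives

$$
\sigma_{t+1}\le S(\theta),\qquad \sigma_{t+1}-\sigma_t\ge\max_nd_n(t)\ge\theta-\Theta(\sigma_t).\tag{7}
$$

(a) Let $\psi(v)=1/\max\{v,\varepsilon\}$ for $v\ge0$, and $\psi(v)=0$ for $v<0$. Suppose that $\sigma_{t+1}-\sigma_t>\varepsilon$. For every $\sigma\in[\sigma_t,\sigma_{t+1})$, (7) gives

$$
0\le\theta-\Theta(\sigma)\le\sigma_{t+1}-\sigma_t.
$$

So the integral of $\psi(\theta-\Theta(\sigma))$ over this interval is at least 1. These intervals are disjoint, hence

$$
T_\varepsilon(\theta)\le\int_0^\Lambda\psi(\theta-\Theta(\sigma))\,d\sigma.\tag{8}
$$

We have $\psi\le1/\beta+(\psi-1/\beta)_+$ and $\int_{\mathbb R}(\psi-1/\beta)_+=\ln(\beta/\varepsilon)$. The function $\Theta$ does not depend on $\theta$. Therefore, for each fixed $\sigma$,

$$
\mathbb E\,\psi(\theta-\Theta(\sigma))\le\frac1\beta+\frac1\beta\ln\frac\beta\varepsilon.
$$

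Integrating over $\sigma$ proves (5). If $T_\varepsilon$ exceeded this bound on a set of measure greater than $\beta$, the uniform distribution on a subset of measure $\beta$ would contradict (5).

(b) Let $K=\Lambda/\beta$ and

$$
G(\theta)=\inf_{h\ge0}\{S(\theta-h)+Kh\}=K\theta+\inf_{\eta\le\theta}\{S(\eta)-K\eta\}.
$$

The first expression shows that $G$ is nondecreasing and that $0\le G\le S\le\Lambda$.

Suppose that $S$ is continuous at $\theta$ and $G(\theta)<S(\theta)$. Then the infimum in the second expression is constant near $\theta$, so $G'(\theta)=K$. Now $\int G'\le\Lambda$, and $S$ has at most countably many discontinuities. Hence $\{G<S\}$ has measure at most $\Lambda/K=\beta$. Exclude this set and the interval $[\Theta(\Lambda),\Theta(\Lambda)+\beta]$.

Every remaining $\theta$ satisfies

$$
S(\theta)-S(\theta-h)\le Kh\quad\text{for all }h\ge0.
$$

Suppose that $\theta$ is feasible. Put $r_t=S(\theta)-\sigma_t=\|x^*(\theta)-x(t)\|$ and $h=\max_nd_n(t)$. By (4), $x(t)\in F(\theta-h)$, so $\sigma_t\ge S(\theta-h)$. Together with (7), this gives

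$$
r_t\le Kh\le K(r_t-r_{t+1}).
$$

Thus $r_{t+1}\le e^{-1/K}r_t$, which proves (6).

If $\theta$ is infeasible, then $\theta\ge\Theta(\Lambda)$, and hence $\theta>\Theta(\Lambda)+\beta$. By (7), each completed update raises $\sigma_t$ by more than $\beta$. There are at most $\Lambda/\beta$ such updates. ∎

Since $\psi\le1/\varepsilon$, inequality (8) also contains the worst-case count $\Lambda/\varepsilon$ of [1] for every margin. Letting $\beta\to0$ in (b) gives geometric convergence for almost every feasible margin. We can also remove the QoS tolerance from the output.

**Corollary 1.** *Let $\beta>0$, $0<\varepsilon\le\Lambda$ and $\eta=\beta\varepsilon/\Lambda$. Run Algorithm 1 with margin $\theta+\eta$ and tolerance $\eta$. For all $\theta$ outside a set of measure at most $3\beta$:*

- *it stops within $1+\frac\Lambda\beta(1+\ln\frac\Lambda\varepsilon)$ rounds;*
- *it reports infeasibility if and only if $F(\theta)=\emptyset$;*
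- *otherwise it returns $x\in F(\theta)$ with $\|x-x^*(\theta)\|\le\varepsilon$.*

*If each $c_n$ is $L_n$-Lipschitz in $P_n$, this $x$ is an $\varepsilon$-GNE for the margin $\theta$.*

*Proof.* Theorem 1(a) gives the round bound outside a set of measure $\beta$. Since $\int(S(\theta+\eta)-S(\theta))\,d\theta\le\Lambda\eta$, the integrand exceeds $\varepsilon$ on a set of measure at most $\beta$. The feasible $\theta$ for which $\theta+\eta$ is infeasible form a set of measure at most $\eta\le\beta$. Exclude these three sets.

A report of infeasibility for $\theta+\eta$ is now correct for $\theta$. A returned profile lies in $F(\theta)$, so $\theta+\eta$ is feasible too, and $x^*(\theta)\le x\le x^*(\theta+\eta)$. This gives the distance bound. A feasible downward deviation stays in $F(\theta)$, so it lowers $x_n$ by at most $\varepsilon$. ∎

**Remark 1.** Bound (6) extends to asynchronous updates in which links never lower their powers. Call a period an *epoch* if every link updates during it, using powers observed during it. By induction, the profile after $t$ epochs lies between $x(t)$ and $x^*(\theta)$.

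**Remark 2.** Continuity cannot replace condition (c). On $[0,1]^2$, take $q_1=x_1+\sqrt[3]{x_1-x_2}$ and define $q_2$ symmetrically. For every $\theta\in(0,1)$, the gap $r_t=\theta-x_1(t)$ satisfies $r_t-r_{t+1}=r_{t+1}^3$, so convergence is sublinear.

### C. Independent Targets

Theorem 1 applies on every line of target vectors parallel to $\mathbf 1$. For targets uniform in a cube of side $b$, Fubini's theorem bounds the exceptional probability in part (b) by $2N\beta/b$. The next theorem shows that the asymptotic rate does not suffer this extra factor $N$.

**Theorem 2 (Independent targets).** *In any monotonic game, let $a_1,\dots,a_N$ be independent with densities at most $1/\beta$. There is a random variable $\tau\ge0$ with $\mathbb E\,\tau\le\Lambda/\beta$ such that, almost surely, either iteration (3) correctly reports infeasibility, or $F(a)\ne\emptyset$ and*

$$
\limsup_{t\to\infty}\|x^*(a)-x(t)\|^{1/t}\le e^{-1/\tau}.
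$$

*The right side is read as 0 when $\tau=0$.*

*Proof.* Let $\mathcal A$ be the set of feasible targets. Extend $x^*$ by the value $(D_1,\dots,D_N)$ outside $\mathcal A$, so that it is nondecreasing on $\mathbb R^N$. A coordinatewise nondecreasing real function on $\mathbb R^N$ is Fréchet differentiable almost everywhere [22]. Let $J\ge0$ be the Jacobian of $x^*$, and put $\tau=\operatorname{tr}J$. With $a_{-n}$ fixed, $\int J_{nn}\,da_n\le D_n$. Hence $\mathbb E\,\tau\le\Lambda/\beta$.

The set $\mathcal A$ is downward closed. Its boundary therefore meets each line parallel to $\mathbf 1$ at most once, and is a null set. If $a$ lies outside the closure of $\mathcal A$, then $F(a-h\mathbf 1)=\emptyset$ for some $h>0$. By (4), each update raises $\|x(t)\|$ by more than $h$, so infeasibility is reported. It remains to treat an interior point $a$ of $\mathcal A$ at which $x^*$ is differentiable.

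We claim that

$$
J_{ni}J_{ik}\le J_{ii}J_{nk}\quad\text{for all }n,i,k.\tag{9}
$$

We may assume that $i\ne k$ and $J_{ik}>0$. Take $c>J_{ii}/J_{ik}$ and $a'=a+h(c\,\mathbf e_k-\mathbf e_i)$. For small $h>0$, the target $a'$ is feasible and $x_i^*(a')>x_i^*(a)$.

Let $y$ be the coordinatewise minimum of $x^*(a)$ and $x^*(a')$. If $y_n=x_n^*(a)$, as is the case for $n=i$, then $q_n(y)\ge a_n$ by monotonicity. Otherwise $n\ne i$, and $q_n(y)\ge a_n'\ge a_n$. So $y\in F(a)$, and $x^*(a)\le y\le x^*(a')$.

Letting $h\to0$ gives $cJ_{nk}\ge J_{ni}$. Letting $c\to J_{ii}/J_{ik}$ proves (9). Summing (9) over $i$ gives $J^2\le\tau J$ entrywise.

Fix $\eta>0$ and put $\omega^{\mathrm T}=\mathbf 1^{\mathrm T}(J+\eta I)$. Then $\omega\ge\eta\mathbf 1$ and $\omega^{\mathrm T}J\le(\tau+\eta)\omega^{\mathrm T}$. Let $r(t)=x^*(a)-x(t)$. By (4), the deficits are summable, and

$$
0\le r(t)\le x^*(a)-x^*(a-d(t))=Jd(t)+o(\|d(t)\|).
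$$

For all large $t$, it follows that

$$
\omega^{\mathrm T}r(t)\le(\tau+2\eta)\,\omega^{\mathrm T}d(t)\le(\tau+2\eta)\,\omega^{\mathrm T}\big(r(t)-r(t+1)\big).
$$

So $\omega^{\mathrm T}r(t+1)\le e^{-1/(\tau+2\eta)}\omega^{\mathrm T}r(t)$ for all large $t$. Letting $\eta\to0$ completes the proof. ∎

### D. Joint Power Allocation and Beamforming

Fix the transmit filters. Suppose that $q_n(x,\mathbf r_n)$ is continuous in the unit receive filter $\mathbf r_n$, and satisfies Definition 1 with the same $L_n$ for every filter. Then $\max_{\mathbf r_n}q_n(x,\mathbf r_n)$ also satisfies Definition 1, since maxima preserve monotonicity and Lipschitz constants.

Theorems 1 and 2 therefore apply when each link chooses its power and receive filter together. In that case $x^*$ is the least feasible profile over all receive filters. For the SINR (1), convergence to this profile is classical [23]. The rates above hold for every QoS of the stated kind.

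## IV. A Faster Protocol for Every Target under Smooth QoS

In this section, powers are rescaled to $[0,1]^N$ and the targets are absorbed into $q_n$, so that $\theta=0$. A monotonic game is *$s$-smooth with constant $L$* if each $q_n$ is $C^s$ and all its partial derivatives of orders $0,\dots,s$ are bounded by $L$ in absolute value. We let the links broadcast short messages. In a round, link $n$ needs only the exact value $q_n(x)$.

Divide $q_n$ and $\varepsilon$ by $L$, so that $L=1$, and suppose that $\varepsilon\le1$. Set

$$
R=\big\lceil2N^{(s-1)/2}(4/\varepsilon)^{1/s}\big\rceil,\qquad \delta=\frac1{R\lceil2/\varepsilon\rceil},\qquad E_s=1,
$$

and, for $0\le j<s$,

$$
\rho_j=N^j/R,\qquad E_j=2\rho_jE_{j+1}.
$$

Then $E_0=2^sN^{s(s-1)/2}R^{-s}\le\varepsilon/4$.

All links store the same virtual profile $x$ and the same polynomials $Q_1,\dots,Q_N$ of degree less than $s$. The polynomial $Q_n$ serves as a model of $q_n$. A *refresh of order $j$*, where $j<s$, has two stages.

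- **Measurement.** The links transmit the $\binom{N+j}{j}$ profiles $(x_i\pm h\alpha_i)_{i\le N}$, where $\alpha$ ranges over the multi-indices with $|\alpha|\le j$. The sign in coordinate $i$ points toward the farther end of $[0,1]$, and $h=\min_iE_i/(4s)$. Link $n$ forms the finite-difference quotient for each $\partial^\alpha q_n(x)$. This quotient is an average of $\partial^\alpha q_n$ over points within distance $sh$ of $x$, so its error is at most $sh\le E_{|\alpha|}/4$.
- **Broadcast.** Link $n$ subtracts $\partial^\alpha Q_n(x)$ from each quotient. It rounds the result to the nearest multiple of $E_{|\alpha|}/2$ and broadcasts the integer multiplier. All links add to $Q_n$ the polynomial of degree at most $j$ whose derivatives at $x$ are these rounded values.

**Algorithm 2.**

1. Set $x=0$ and all $Q_n=0$. Perform a refresh of order $s-1$.
2. If $Q_n(x)\ge-3\varepsilon/4$ for all $n$, return $x$. Otherwise select the first $n$ that violates this. If $x_n=1$, report infeasibility. If not, increase $x_n$ by $\delta$.
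3. If $\|x\|$ is a multiple of $\rho_0$, perform a refresh of the largest order $j<s$ for which $\|x\|$ is a multiple of $\rho_j$. Go to Step 2.

Only refreshes use the channel. Every link carries out Step 2 locally.

**Theorem 3 (Smooth games).** *Let $s\ge1$ and $0<\varepsilon\le L$. In every $s$-smooth monotonic game with known constant $L$, Algorithm 2 returns an $\varepsilon$-solution within*

$$
24\,N^{(s+1)/2}\Big(\frac{4L}\varepsilon\Big)^{1/s}+\binom{N+s-1}{s-1}
$$

*rounds. After the first refresh, each link broadcasts three bits per round.*

*Proof.* View $x$ as moving continuously along its steps. We show by downward induction on $j$ that, at all times after the first refresh,

$$
|\partial^\alpha(Q_n-q_n)(x)|\le E_j\quad\text{whenever }|\alpha|=j.\tag{10}
$$

For $j=s$ this holds because $\partial^\alpha Q_n=0$. Let $j<s$. Just after a refresh of order at least $j$, the error is at most $E_j/4+E_j/4$. Refreshes of lower order do not change $\partial^\alpha Q_n$. Before the next refresh of order at least $j$, the profile travels an $\ell_1$ distance of at most $\rho_j$. By the inductive hypothesis, the error grows by at most $\rho_jE_{j+1}=E_j/2$ on the way. This proves (10).

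In particular, $|Q_n(x)-q_n(x)|\le\varepsilon/4$. So a returned profile lies in $F(-\varepsilon)$, and a selected link has $q_n(x)<-\varepsilon/2$.

Suppose that $x\le y\in F(0)$ and link $n$ is selected. Then $q_n(y_n,x_{-n})\ge0$, so $y_n>x_n+\varepsilon/2\ge x_n+\delta$. Hence $x\le y$ is preserved, and any report of infeasibility is correct. Since $1/\delta$ is an integer, $x$ stays in the box, and the algorithm stops after at most $N/\delta$ increases.

Step 3 performs at most $N/\rho_j$ refreshes of order $j$. As $N\ge2$, the number of rounds they use is at most

$$
NR\sum_{j<s}N^{-j}\binom{N+j}{j}\le NR\sum_{j\ge0}\prod_{i=1}^j\Big(\frac1i+\frac12\Big)=NR\sum_{j\ge0}\binom{j+2}{2}2^{-j}=8NR.
$$

The round bound follows from $R\le3N^{(s-1)/2}(4/\varepsilon)^{1/s}$.

Each link broadcasts one integer per round. After the first refresh, (10) bounds the number being rounded by $5E_{|\alpha|}/4$. So the integer lies in $\{-3,\dots,3\}$. ∎

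**Remark 3.** The integers in the first refresh have $O(s\log R)$ bits. Later broadcasts can be sent over the single binary notification channel of [1], at $3N$ slots per round. If a round also reveals the derivatives of order less than $s$, take $R=\lceil2(4/\varepsilon)^{1/s}\rceil$ and all $\rho_j=1/R$. The same proof then gives $NR+1=O(N\varepsilon^{-1/s})$ rounds. These bounds count transmissions, and we claim no saving in local computation.

## V. Lower Bounds

We now allow any centralized, randomized protocol. It chooses profiles adaptively and sees the observations of all links.

**Lemma 3.** *Let $\mathcal G$ be a game, and let $\mathcal G'$ be a random game that never shares a correct output with $\mathcal G$. Suppose that each fixed profile gives different observations in the two games with probability at most $\pi$. A protocol that is correct with probability at least $2/3$ on each of these games uses at least $1/(3\pi)$ rounds in expectation on $\mathcal G$.*

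*Proof.* Fix $\mathcal G'$ and run the protocol on both games with the same coins. With probability at least $1/3$, both outputs are correct and hence different. In that event the run on $\mathcal G$ contains a profile that distinguishes the games. The run on $\mathcal G$ is independent of $\mathcal G'$. Averaging over $\mathcal G'$ and taking a union bound over the rounds gives the claim. ∎

Both constructions use $m=\lfloor N/2\rfloor$ pairs of links with powers $u_k,v_k\in[0,1]$ and QoS functions

$$
q_{u_k}=u_k-v_k,\qquad q_{v_k}=v_k-u_k+W_k(u).\tag{11}
$$

If $N$ is odd, the remaining link has QoS $1+x_N$ and plays no role. The cost of each link is its power. The game is monotonic, with all $L_n=1$ and $\Lambda=N$, provided that $W_k$ is 1-Lipschitz in $u_k$ and nonincreasing in the other $u_j$.

Adding the two constraints of a pair shows that every profile in $F(\theta)$ has $W_k(u)\ge2\theta$ for all $k$. Conversely, if these inequalities hold and $u_k\ge\theta\ge0$ for all $k$, then $v_k=u_k-\theta$ gives a profile in $F(\theta)$.

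### A. An Interval of Hard Margins

**Theorem 4.** *Let $0<\varepsilon<\beta\le1/32$. Consider the monotonic games on $[0,1]^N$ with all $L_n=1$ and QoS functions that are 3-Lipschitz in the maximum norm. One such game $\mathcal G$ has the following property for every $\theta\in[\beta,2\beta]$. Any protocol that finds an $\varepsilon$-solution with probability at least $2/3$ on all these games uses at least*

$$
\frac{\lfloor N/2\rfloor}{144\,\beta}\ln\frac\beta\varepsilon
$$

*rounds in expectation on $\mathcal G$.*

*Proof.* Let $\varphi_k$ equal $4\beta(k-1)/m$ on $[0,\frac14]$, equal $4\beta k/m$ on $[\frac12,1]$, and be linear in between. Its Lipschitz constant is $\lambda=16\beta/m\le\frac12$. Define $\mathcal G$ by (11) with

$$
W_k(u)=\max\Big\{\varphi_k(u_k),\ u_k-\tfrac34,\ \max_{j<k}\big(\tfrac34-u_j\big)\Big\},
$$

where the last term is absent for $k=1$.

Fix $\theta\in[\beta,2\beta]$, so that $2\theta\le\frac18$. Draw $g\in(2\varepsilon,2\beta)$ with $\ln g$ uniform. There are a unique $k$ and a unique $z\in(\frac14,\frac12]$ with $\varphi_k(z)=2\theta-g$. Obtain $\mathcal G'$ by replacing this $W_k$ with

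$$
\max\{W_k(u),\ 2\theta-|u_k-z|\}.
$$

Both games belong to the stated class.

*The games share no $\varepsilon$-solution.* In $\mathcal G'$, take $u_j=\frac34+2\theta$ for $j<k$, $u_k=z$, and $u_j=\theta$ for $j>k$. Every $W_j$ is then at least $2\theta$, so we obtain a profile in $F(\theta)$. Thus every $\varepsilon$-solution of $\mathcal G'$ is a profile with $u_k\le z$.

In $\mathcal G$, a profile in $F(\theta-\varepsilon)$ has $W_j\ge2\theta-2\varepsilon>\varphi_k(z)>0$ for all $j$. For $j<k$ we have $\varphi_j\le\varphi_k(z)$, so induction on $j$ gives $u_j>\frac34$. The inequality for $j=k$ then forces $u_k>z$.

*A fixed profile rarely distinguishes the games.* The observations differ only if $2\theta-|u_k-z|>W_k(u)$. This forces $u_k<\frac58$, and $u_j>\frac58$ for all $j<k$. So the profile determines $k$, and hence the number $g_0=2\theta-\varphi_k(u_k)$.

The same inequality gives $|u_k-z|<g_0$. Therefore $|g-g_0|\le\lambda|u_k-z|<\lambda g_0$. This event has probability at most

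$$
\frac{\ln\frac{1+\lambda}{1-\lambda}}{\ln(\beta/\varepsilon)}\le\frac{3\lambda}{\ln(\beta/\varepsilon)}.
$$

Lemma 3 completes the proof. ∎

Take $\theta$ uniform on $[\beta,2\beta]$ and compare with (5). For $2\varepsilon\le\beta\le1/32$, no coordination improves on the guarantee of Algorithm 1 by more than an absolute constant.

### B. A Single Hard Target

An $\varepsilon$-solution for $\theta=0$ distinguishes the case $F(0)\ne\emptyset$ from the case $F(-\varepsilon)=\emptyset$. We bound this easier task from below.

**Theorem 5.** *For each $s\ge1$ there is $\kappa_s>0$ such that the following holds for $0<\varepsilon\le\kappa_s$. Suppose that a protocol distinguishes these two cases with probability at least $2/3$ on all $s$-smooth monotonic games with constant 2. Then it uses at least $\kappa_sN\varepsilon^{-1/s}$ rounds in expectation on one of them, even if each round also reveals all derivatives.*

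*With ordinary rounds, the bound $\kappa_1N/\varepsilon$ also holds for the Lipschitz class of Theorem 4.*

*Proof.* Fix $C^\infty$ functions $\chi,b:\mathbb R\to[0,1]$ as follows. The function $\chi$ is nondecreasing, vanishes on $(-\infty,0]$ and equals 1 on $[1,\infty)$. The function $b$ vanishes outside $(0,1)$ and has $b(\frac12)=1$.

Put $f_k(z)=1-\chi(3z-2)$ for $k<m$, and $f_m=1$. Define $\mathcal G$ by (11) with

$$
W_k(u)=-3\varepsilon f_k(u_k)\prod_{j<k}\chi(3u_j-1).
$$

A profile in $F(-\varepsilon)$ would have $W_k\ge-2\varepsilon$ for all $k$. By induction, $u_k>\frac23$ for all $k<m$, and then $W_m=-3\varepsilon$. So $F(-\varepsilon)=\emptyset$ in $\mathcal G$.

For an integer $M\ge1$, draw $k\in\{1,\dots,m\}$ and $i\in\{0,\dots,M-1\}$ uniformly. Obtain $\mathcal G'$ by replacing $f_k(z)$ with $f_k(z)-b(3Mz-i)$, which still lies in $[0,1]$. Take $u_j=1$ for $j<k$, $u_k=(i+\frac12)/(3M)$, and $u_j=0$ for $j>k$. All $W_j$ vanish at this point, so $F(0)\ne\emptyset$ in $\mathcal G'$.

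In either game, a partial derivative of $W_k$ of order at most $s$ differentiates at most $s$ factors. It is therefore bounded by $C_s\varepsilon M^s$, where $C_s$ depends only on $s$. Choose $M=\lfloor(C_s\varepsilon)^{-1/s}\rfloor$, which is positive for small $\varepsilon$. Then all the games are monotonic and $s$-smooth with constant 2.

The difference between the two games does not depend on $v$. It vanishes with all its derivatives unless $0<3Mu_k-i<1$ and $u_j>\frac13$ for all $j<k$. A given profile meets these conditions for at most one pair $(k,i)$. Lemma 3 gives at least $mM/3$ rounds, as required.

For the last claim, take $s=1$ and replace the product by a minimum, equal to 1 when $k=1$. For a suitable $C_1$, each $W_k$ is then 1-Lipschitz in the maximum norm. The rest of the argument is unchanged. ∎

## VI. Conclusion

In monotonic games with Lipschitz QoS, the order $N/\varepsilon$ of [1] is optimal in the worst case. For almost every feasible target of any such game, however, the same decentralized algorithm converges geometrically to the minimum-power GNE. Under a small random common margin, its round bound is optimal among all protocols up to a constant. With $C^s$ QoS, exact measurements and broadcasts, the optimal dependence on accuracy over all targets is $\varepsilon^{-1/s}$.

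Two questions remain open. When only QoS values are measured, the leading terms of Theorems 3 and 5 differ by a factor $N^{(s-1)/2}$. Theorem 2 is asymptotic, and we do not know whether a finite-time bound linear in $N$ holds for independent targets.
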